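# RAda with Weight Decay Converges at Every Learning Rate: A Tight Iterated-Logarithm Bound

Claude

*Autonomous unpublished manuscript*

**Keywords:** Adaptive Algorithm; Nonconvex Optimization; Randomized Block-Coordinate; Stale Momentum

## Abstract

RAda refreshes the momentum of a random block of coordinates, updates their second moments by Yogi's sign rule, and then moves every coordinate. We ask what it does when its constant learning rate is too large. For smooth Lipschitz losses with any positive weight decay, we prove that its average squared gradient norm still tends to zero, whatever the learning rate and momentum parameters. With exact gradients in dimension $d$, the rate after $T$ iterations is $O((\log^{(d)}T)^{-2})$, where $\log^{(d)}$ is the $d$-fold iterated logarithm. This order is optimal in every dimension. The transition from the ordinary $O(1/T)$ rate to this one occurs at a learning rate proportional to the sampling probability. The unconditional guarantee fails if the stale updates, the sign rule or the weight decay is removed.

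## 1. Introduction

Adaptive optimizers are popular in deep learning partly because they tolerate poorly chosen learning rates. Theory supports this for AdaGrad, whose second-moment accumulator never decreases [4, 5]. However, Adam [3] and RMSProp forget old gradients. At a large constant learning rate they can oscillate forever, even without noise [9, 10].

Zhou *et al.* [1] proposed RAda to reduce the cost of gradient evaluation. It has two unusual features. First, an unsampled coordinate keeps moving with its old momentum. Second, its accumulator follows the additive rule of Yogi [2], so it can decrease, but only in proportion to the squared momentum. Stale motion is normally a source of instability. We show that, combined with the additive rule, it repairs an excessive learning rate, and we determine how slow the repair can be.

Let $\eta$ be the learning rate, $\epsilon$ the stabilizer, $\beta_1$ the momentum parameter, $p$ the sampling probability and $L$ the smoothness constant. Put $\gamma=\eta/\sqrt\epsilon$. This paper makes three contributions.

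- We prove that RAda with weight decay converges for all $\eta,\epsilon>0$, all momentum parameters and all $p\in(0,1)$. The rate is $O((\log^{(d)}T)^{-2})$, and it improves to $O(1/T)$ if $\gamma L\le p(1-\beta_1)/4$. Both bounds extend to mini-batches.
- We prove a matching $\Omega((\log^{(d)}T)^{-2})$ bound when $\gamma L\ge 8000p/(\beta_1(1-\beta_1))$ and the weight decay is small. The worst-case complexity is then a tower of exactly $d$ exponentials. The two thresholds differ by a factor that depends only on $\beta_1$.
- We show that each ingredient is necessary. One of the examples also shows that the bound stated in [1] needs a learning-rate condition involving $p$.

Section 2 reviews related work, and Section 3 fixes the setting. Section 4 describes the algorithm. Section 5 proves the two bounds, Section 6 gives the examples, and Section 7 concludes. The lemmas are proved in the Appendix.

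## 2. Related Work

Guarantees for the sign rule have relied on small steps. Zaheer *et al.* [2] analyzed Yogi with a learning rate bounded by a multiple of $1/L$ and with $\beta_2$ close to one. Zhou *et al.* [1] stated an $O(1/T+1/b)$ bound for RAda under similar conditions, where $b$ is the batch size. They left a theoretical study of $p$ for future work. More recently, Ibragimov and Jentzen [8] proved convergence of bounded Yogi trajectories on Kurdyka–Łojasiewicz functions with decaying learning rates.

Guarantees that need no knowledge of $L$ are available for monotone accumulators. Ward *et al.* [5] treated AdaGrad-Norm, Seraghiti [6] treated block-coordinate AdaGrad, and Gratton and Toint [7] treated asynchronous adaptive methods with bounded delays. Those rates are polynomial. For accumulators that forget, Bock and Weiß [9] exhibited limit cycles of Adam. Loh *et al.* [10] proved that the minimizer of a quadratic is unstable for RMSProp above an explicit learning rate. To our knowledge, convergence at every constant learning rate has not been proved for Adam's or Yogi's accumulator under any sampling scheme.

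Three of our tools come from earlier work. Lemma 2(a) adapts the potential "objective plus tracking error" used for EF21 [11]. Obtaining probability bounds from a controlled trajectory is standard for Markov chains [12]. Lemma 5 follows the average Lyapunov function method of stochastic persistence [13]. We prove every version that we use.

## 3. Preliminaries

### 3.1. Notations

Vectors are bold, and $x_{t,i}$ is coordinate $i$ of $\mathbf x_t$. We drop $i$ when discussing one coordinate. We write $y_+=\max(y,0)$, and $\log^{(k)}$ and $\exp^{(k)}$ for $k$-fold iterates. Conditional expectation given the first $t$ iterations is $\mathbb E_t$. For a horizon $T$, set
$$\langle X\rangle=\frac1T\sum_{t=1}^T\mathbb E X_t,$$
where events are identified with their indicators. The positive constants $c,C$ depend only on $d$, the constants $\lambda,G,L$ below, the hyperparameters and a bound on $\|\mathbf x_1\|$.

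We will use the following counting fact. Suppose that, whenever an event $E$ occurs at time $t$, an event $F$ occurs in $[t,t+n]$ with conditional probability at least $\pi$. Summing over $t\le T-n$ gives
$$\pi\langle E\rangle\le(n+1)\langle F\rangle+n/T. \tag{1}$$

### 3.2. Problem Setup

We minimize a possibly nonconvex loss $h$ with weight decay $\lambda>0$:
$$f(\mathbf x)=h(\mathbf x)+\frac\lambda2\|\mathbf x\|^2,\qquad \mathbf x\in\mathbb R^d. \tag{2}$$

### 3.3. Assumptions and Definitions

**Assumption 1.** *The gradient $\nabla f$ is $L$-Lipschitz.*

**Assumption 2.** *We have $\|\nabla h\|_\infty\le G$. The gradient estimate is $\mathbf g_t=\lambda\mathbf x_t+\boldsymbol\xi_t$ with $\|\boldsymbol\xi_t\|_\infty\le G$.*

**Assumption 3.** *We have $\mathbb E_{t-1}\mathbf g_t=\nabla f(\mathbf x_t)$ and $\mathbb E_{t-1}\|\mathbf g_t-\nabla f(\mathbf x_t)\|^2\le\sigma^2/b$.*

These are the assumptions of [1], with the regularizer added. Exact gradients correspond to $\sigma=0$.

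**Definition 1.** *The error after $T$ iterations is $\mathcal G_T=\langle\|\nabla f(\mathbf x_t)\|^2\rangle$. We also put $\Delta=1/T+\sigma^2/b$.*

## 4. The RAda Algorithm

We use the independent Bernoulli sampling of [1, Section 5], with $\operatorname{sign}(0)=0$.

> **Algorithm 1: RAda**
>
> **Input:** $\mathbf x_1$; $\eta,\epsilon>0$; $\beta_1\in[0,1)$; $\beta_2,p\in(0,1)$. Set $\mathbf m_0=\mathbf v_0=\mathbf 0$.
>
> For $t=1,2,\dots$ and each coordinate:
>
> 1. Draw a coin $q_t\sim\mathrm{Bernoulli}(p)$, independently of the past, of $\mathbf g_t$ and of the other coins.
> 2. If $q_t=1$ (a *refresh*), set $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$ and $v_t=v_{t-1}-(1-\beta_2)\operatorname{sign}(v_{t-1}-m_t^2)\,m_t^2$.
> 3. If $q_t=0$ (a *skip*), set $m_t=m_{t-1}$ and $v_t=v_{t-1}$.
> 4. In both cases, set $x_{t+1}=x_t-\eta m_t/\sqrt{v_t+\epsilon}$.

The state at time $t$ is $(\mathbf x_t,\mathbf m_t,\mathbf v_t)$. For each coordinate, write
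$$s_t=\sqrt{v_t+\epsilon},\qquad u_t=m_t/s_t,\qquad M_t=1+|x_t|+|m_t|.$$
Put $\gamma=\eta/\sqrt\epsilon$, $\theta=p(1-\beta_1)$ and $U=\min(\beta_2,1-\beta_2)^{-1/2}$. Checking the three values of the sign gives
$$\beta_2v_{t-1}\le v_t\le\max(v_{t-1},2m_t^2),\qquad |v_t-v_{t-1}|\le m_t^2,\qquad |m_t|\le U\sqrt{v_t}. \tag{3}$$
In particular, $|u_t|\le U$. A refresh with $m_t^2\ge v_{t-1}$ is called *charging*, and $\chi_t$ is its indicator. At such a refresh, $s_t^2\le2m_t^2+\epsilon$.

Intuitively, a long run of skips carries a moving coordinate far from the origin. There the weight decay produces a large gradient, which raises $v$ and makes the coordinate stable. It stays stable until the motion of other coordinates wears $v$ down. One coordinate can therefore delay the stabilization of another, and each such link costs one exponential.

## 5. Convergence Analysis

### 5.1. Upper Bound

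We first state three lemmas.

**Lemma 1.** *For every coordinate $i$ and integer $k\ge2$,*
$$\langle(\partial_if)^2\rangle\le C\langle m^2\chi\rangle,\qquad \langle u^2M^k\rangle\le C(k)\langle u^2\rangle,\qquad \langle M^k\chi\rangle\le C(k).$$

The proof is in Appendix A. For a nonempty set $S$ of coordinates, define
$$P_t=\sum_{i\in S}\frac{m_{t,i}^2}{s_{t,i}},\qquad w_t=\frac{\sigma^2}b+\sum_{j\notin S}|u_{t,j}|.$$
Let $\mathcal Q_S(R,K)$ be the set of states with $M_i\le R$ and $s_i\ge K$ for all $i\in S$.

**Lemma 2.** *(a) There is an adapted process $V_t\ge0$ with $V_1\le C$ such that*
$$\mathbb E_tV_{t+1}\le V_t-\tfrac\eta4P_t+C_0w_t\quad\text{whenever }\min_{i\in S}s_{t,i}\ge K_*:=4\eta L/\theta.$$

*(b) For each $R\ge1$ there are $R'\ge R$ and $K'$ with the following property. Let $K\ge K'$, and let the state at a stopping time $t_0$ lie in $\mathcal Q_S(R,2K)$. With conditional probability at least $1/2$, the state lies in $\mathcal Q_S(R',K)$ at every $t\ge t_0$ such that $\sum_{t_0\le j<t}w_j\le1$.*

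The proof is in Appendix B. Next, put $H_t=M_t/|u_t|+(M_t+s_t)^3$, with $H_t=\infty$ if $u_t=0$.

**Lemma 3.** *There is $C_1\ge1$ with the following property. For any state of a coordinate at time $t$ and any $n\ge1$, its next $n$ coins can be prescribed, each as a function of the past, so that for all $|\xi|\le G$:*

*(a) $M_{t+n}\le C_1M_t$ and $s_{t+n}\ge s_t/C_1$.*

*(b) If $n\ge C_1H_t$, then also $M_{t+n}\le C_1$ and $s_{t+n}\ge n^{1/3}/C_1$, and $M_{t'}\ge n^{1/3}/C_1$ for some $t<t'<t+n$.*

The proof is in Appendix C. These lemmas give our first result.

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(a) If $\gamma L\le\theta/4$, then $\mathcal G_T\le C\Delta$.*

*(b) For every choice of the inputs of Algorithm 1, and all $\Delta\le c$,*
$$\mathcal G_T\le\frac{C}{\big(\log^{(d)}(1/\Delta)\big)^2}.$$

**Proof.** (a) Here $s\ge\sqrt\epsilon\ge K_*$ always. Summing Lemma 2(a) with $S=\{1,\dots,d\}$ gives $\langle\|\mathbf u\|^2\rangle\le\langle P\rangle/\sqrt\epsilon\le C\Delta$. Since $m^2\chi\le Cu^2M^2$, Lemma 1 proves the claim.

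(b) Call a coordinate *$n$-active* if $C_1H_t\le n$.

*Step 1: inactive coordinates contribute little.* Since $s\le M/|u|$ and $|u|\le U$, we have $H\le C(M/|u|)^3$. An inactive coordinate thus has $|u|\le CMn^{-1/3}$, and hence $|u|\le C(u^2M^2)^{1/4}n^{-1/6}$. Jensen's inequality and Lemma 1 give
$$\langle|u|\,1_{\text{inactive}}\rangle\le Cn^{-1/6}. \tag{4}$$
At a charging refresh, $s\le CM$. If the coordinate is also inactive and $m\ne0$, then $n|m|\le C_1|m|H\le CM^4$. By Lemma 1,
$$\langle m^2\chi\,1_{\text{inactive}}\rangle\le Cn^{-2}. \tag{5}$$

*Step 2: counting stable episodes.* Set $R_1=C_1$ and $R_{k+1}=C_1R_k'$, where $R_k'$ is given by Lemma 2(b) for $R_k$. Then set $K_k=(2C_1)^{d-k}K$, with $K$ large enough for all of $R_1,\dots,R_d$. For $|S|=k\ge1$, put
$$\mathcal A_S=\mathcal Q_S(R_k,2K_k),\qquad \mathcal B_S=\mathcal Q_S(R_k',K_k).$$
Let $\mathcal B_\emptyset$ contain all states. An *$S$-episode* starts at the first visit to $\mathcal A_S$ after the previous one, and ends on leaving $\mathcal B_S$. Define
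$$N_k=\max_{|S|=k}\frac1T\,\mathbb E\#\{S\text{-episodes starting by time }T\},$$
$$D_S(n)=\sum_{j\notin S}\langle\text{the state is in }\mathcal B_S\text{ and }j\text{ is }n\text{-active}\rangle.$$

By Lemma 2(b), each episode has conditional probability at least $1/2$ of not ending before its sum of $w_t$ exceeds one. At most one episode is unfinished at time $T$. The expected number of episodes is therefore at most $2+2T\langle w\,1_{\mathcal B_S}\rangle$. With (4), this gives
$$N_d\le2\Delta,\qquad N_k\le2\Delta+Cn^{-1/6}+2U\max_{|S|=k}D_S(n). \tag{6}$$

*Step 3: an active coordinate can be stabilized.* Let $|S|=k<d$, let the state lie in $\mathcal B_S$, and let $j\notin S$ be $n$-active, with $n$ larger than a suitable constant. With conditional probability at least $\min(p,1-p)^{dn}$, all coordinates of $S\cup\{j\}$ follow the prescriptions of Lemma 3.

On this event $M_j$ exceeds $R_{k+1}'$ at an intermediate time, when no $(S\cup\{j\})$-episode can be running. At time $t+n$ the state lies in $\mathcal A_{S\cup\{j\}}$, because $C_1R_k'=R_{k+1}$ and $K_k/C_1=2K_{k+1}$. Thus a new episode has started, and (1) yields
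$$D_S(n)\le e^{Cn}(N_{k+1}+\Delta). \tag{7}$$

*Step 4: recursion.* Put $\ell_j=\log^{(j)}(1/\Delta)$. We claim that $N_k+\Delta\le C\ell_{d-k}^{-1/6}$ for $1\le k\le d$. This holds for $k=d$. If it holds for $k+1$, then (7) with $n=\lfloor c\ell_{d-k}\rfloor$ and $c$ small gives
$$D_S(n)\le Ce^{-\ell_{d-k}/12}\qquad(|S|=k).$$
For $k\ge1$, inequality (6) now proves the claim for $k$.

Finally, take $k=0$. An $n$-active coordinate has $m^2\le n$, so Lemma 1 and (5) give
$$\mathcal G_T\le Cn^{-2}+CnD_\emptyset(n)\le C\ell_d^{-2}.\qquad\blacksquare$$

### 5.2. Lower Bound

In this subsection gradients are exact, and we assume
$$\beta_1>0,\qquad \gamma\lambda\le\frac\theta4,\qquad L\ge2\Lambda,\qquad\text{where }\Lambda=\frac{4000\,p}{\beta_1(1-\beta_1)\gamma}. \tag{8}$$
The condition on $\lambda$ says that the regularizer alone lies in the range of Theorem 1(a).

Let $\phi_\delta$ be the Huber function, with $\phi_\delta'(x)=\max(-\delta,\min(x,\delta))$. Put
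$$r=\frac G{2\lambda},\qquad \omega_0=\frac{\sqrt{\beta_2}}{6\gamma U\Lambda},\qquad \psi(y)=1-\cos\big(\omega_0(|y|-1)_+\big).$$
For a constant $c_0$ chosen below, set $\delta_k=c_0/\log^{(d-k+1)}T$. Set $\rho_k=\delta_{k+1}^3$ for $k<d$, and $\rho_d=0$. We start at $x_{1,k}=\delta_k$ and use
$$f(\mathbf x)=\sum_{k=1}^d\Big[\Lambda\phi_{\delta_k}(x_k)+\frac\lambda2(|x_k|-r)_+^2\Big]+\sum_{k=1}^{d-1}\rho_k\sin(x_k)\,\psi\Big(\frac{x_{k+1}}{\delta_{k+1}}\Big). \tag{9}$$
As $T\to\infty$, the gradient of $f$ is $(\Lambda+o(1))$-Lipschitz, and $\|\nabla f-\lambda\mathbf x\|_\infty\le G/2+o(1)$. The assumptions therefore hold for large $T$, which we assume from now on.

Fix $k$ and drop it from the notation. Put $a=2\Lambda\delta$ and $g=\partial_kf$. The coupling to coordinate $k-1$ contributes $O(\delta^2)$ to $g$, and contributes nothing when $|x|\le\delta$. Since $\rho=o(\delta)$,
$$\begin{aligned}
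|g|&\le a+\lambda(|x|-r)_+&&\text{for all }x,\\
g\operatorname{sign}(x)&\ge\Lambda\delta/2&&\text{if }|x|\ge\delta,\\
g&=\Lambda x+\rho\cos(x)\,\psi(x_{k+1}/\delta_{k+1})&&\text{if }|x|\le\delta.
\end{aligned}\tag{10}$$

Write $z=(x,m)$ and $|z|=|x|+|m|$. We have $|g|\le3\Lambda|x|+2\rho$, and the momentum update can be solved for the old momentum because $\beta_1>0$. Consequently,
$$C^{-1}(|z_t|+\rho)\le|z_{t+1}|+\rho\le C(|z_t|+\rho). \tag{11}$$
Call the coordinate *calm* if $v\le9a^2/\beta_2$. Call it *$\kappa$-live* if it is calm and $|z|\ge\kappa\delta$.

**Lemma 4.** *There is $c_2>0$, independent of $c_0$, such that $\langle q\,m^2\,1\{v>8a^2\}\rangle\le e^{-c_2/\delta}$.*

**Lemma 5.** *There are $B\ge1$ and $\alpha,\kappa_0>0$ such that, for small $\delta$ and all $0<\kappa\le\kappa_0$,*
$$\langle B\rho\le|z|\le\kappa\delta\rangle\le C\big(\kappa^\alpha+\langle\text{not calm}\rangle+1/T\big).$$

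**Lemma 6.** *For each $\kappa\in(0,1]$ there are $n_\kappa$ and $c_\kappa>0$ such that the following holds for large $T$. If coordinate $k+1$ is $\kappa$-live, some coin pattern of length at most $n_\kappa$ either makes it not calm or produces a refresh of coordinate $k$ with $|m_k|\ge c_\kappa\rho_k$.*

The proofs are in Appendices D, E and F. We now obtain the matching bound.

**Theorem 2.** *Assume (8), and let $d\ge1$ and $G>0$. For every sufficiently large $T$, there is a problem satisfying Assumptions 1–3 with $\sigma=0$ and $\|\mathbf x_1\|\le1$ on which*
$$\mathcal G_T\ge\frac{c}{(\log^{(d)}T)^2}.$$

**Proof.** Take (9) with $c_0=c_2/7$. Then $e^{-c_2/\delta_d}=T^{-7}$, and $e^{-c_2/\delta_k}=o(\rho_k^2)$ for $k<d$.

Call an event $E$ *negligible* if $\langle E\rangle\to0$ as $T\to\infty$. By (1), an event is negligible if some coin pattern of bounded length always leads from it to a negligible event. We prove the following for $k=d,\dots,1$:

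- (i) The event that coordinate $k$ is not calm is negligible.
- (ii) $\limsup_T\langle|z_k|<\kappa\delta_k\rangle\le C\kappa^\alpha$ for all $\kappa\le\kappa_0$.

For $k=d$, the first time with $v>8a^2$ is a refresh with $m^2>4a^2$, by (3). By Lemma 4, it occurs by time $T$ with probability at most $T^{-6}/(4a^2)\to0$. This proves (i). Since $\rho_d=0$, Lemma 5 proves (ii).

Now assume both statements for $k+1$. To show that an event is negligible, it then suffices to treat its intersection with "$k+1$ is $\kappa$-live" for each fixed $\kappa$. Moreover, the first alternative in Lemma 6 is negligible, so only the second needs attention.

Suppose that coordinate $k$ is not calm. Follow the pattern of Lemma 6 until the first refresh with $|m|\ge c_\kappa\rho$. By (3), at that time
$$v\ge\beta_2\big(9a^2/\beta_2-n_\kappa c_\kappa^2\rho^2\big)>8a^2.$$
By Lemma 4, such refreshes have frequency at most $e^{-c_2/\delta}/(c_\kappa\rho)^2\to0$. This proves (i).

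Suppose next that coordinate $k$ is calm and $|z|<B\rho$. Follow the pattern until $|m|\ge c_\kappa\rho$, and then skip this coordinate. By (3) and (11) we still have $v=O(\delta^2)$, so each step has length at least $\gamma c_\kappa\rho/2$. In bounded time we reach $B\rho\le|z|\le B'\rho$, where $B'$ is independent of $T$ by (11).

This last event is negligible by (i) and Lemma 5, because $B'\rho/\delta\to0$. Hence $\{|z|<B\rho\}$ is negligible, and Lemma 5 gives (ii).

Thus, for some fixed $\kappa$ and all large $T$, coordinate 1 is $\kappa$-live with frequency at least $1/2$. At such a time, $|m_t|\le(2/\gamma)|x_{t+1}-x_t|$, so $\max(|x_t|,|x_{t+1}|)\ge c\delta_1$. By (10), $|\partial_1f|\ge c\delta_1$ at time $t$ or $t+1$. Now (1) gives $\mathcal G_T\ge c\delta_1^2$. $\blacksquare$

Under (8), the number of exact-gradient iterations needed to guarantee $\mathcal G_T\le\delta^2$ over the whole class is therefore $\exp^{(d)}(\Theta(1/\delta))$.

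## 6. Ablation Examples

We now remove the ingredients of Theorem 1(b) one at a time.

**Proposition 1.** *After any one of the following changes, there are hyperparameters and a one-dimensional problem with exact gradients for which $\liminf_T\mathcal G_T>0$:*

*(a) setting $\lambda=0$;*

*(b) replacing the sign rule by Adam's average $v_t=\beta_2v_{t-1}+(1-\beta_2)m_t^2$;*

*(c) removing stale motion, either by setting $p=1$ or by moving only refreshed coordinates.*

**Proof.** Fix a small $\delta$, independent of $T$, and let $x_1=\delta$. For (a), take $\beta_1>0$ and $f=\Lambda\phi_\delta$. For (b), assume (8) and take (9) with $d=1$ and $\delta_1=\delta$.

The proof of Lemma 5 uses the accumulator only through $0\le v_t\le\max(v_{t-1},2m_t^2)$, so it applies to both cases with $\rho=0$. If $\langle\text{not calm}\rangle\to0$ along a subsequence, the last step of the proof of Theorem 2 therefore gives $\mathcal G_T\ge c\delta^2$ along it.

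In (a), $v\le2\Lambda^2\delta^2$, so the coordinate is always calm. In (b), summing the two exponential averages gives
$$p\langle v\rangle\le\langle qv\rangle\le\langle qm^2\rangle\le\langle qg^2\rangle=p\,\mathcal G_T.$$
If $\mathcal G_T\to0$ along a subsequence, then $\langle\text{not calm}\rangle\to0$ along it, which is a contradiction.

For (c), take $\beta_1=0$ and any $f$ of the form (2) with $\gamma f'(x)=x+\delta\operatorname{sign}(x)$ for $\delta/2\le|x|\le2\delta$. Inductively $v=O(\delta^2)$, and each move sends $x$ to $-\delta\operatorname{sign}(x)+O(\delta^3)$. Hence $|f'(x_t)|\ge\delta/\gamma$ for all $t$. $\blacksquare$

Example (a) has $L=\Lambda$ and $G=\Lambda\delta$. For small $p$ and $\delta$, and any fixed variance bound $\sigma>0$, it meets the conditions $\gamma L\le\sqrt{\beta_2}/2$ and $1-\beta_2\le\sigma^2/(16G^2)$ of [1, Theorem 1]. Its iterates do not depend on $b$. Those conditions therefore do not imply $\mathcal G_T=O(1/T+1/b)$.

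## 7. Conclusion and Future Work

With weight decay, stale motion and the sign rule make RAda converge at every constant learning rate. The rate is $O(1/T)$ below a learning rate proportional to $p$. Above a larger multiple of $p$, with positive momentum and small weight decay, the worst-case rate has exact order $(\log^{(d)}T)^{-2}$. The guarantee is thus far too slow to replace tuning.

Our results concern Bernoulli sampling and the averaged gradient norm. The constants depend on $d$, and the hard function depends on $T$. Locating the exact transition, and analyzing the best and last iterates, remain open.

## Appendix

### A. Proof of Lemma 1

Since $v_T\ge0=v_0$, the sign rule gives $\sum_tq_tm_t^2\le2\sum_t\chi_tm_t^2$. The identity $\mathbb Em_t^2=\mathbb Eq_tm_t^2+(1-p)\mathbb Em_{t-1}^2$ gives $p\langle m^2\rangle\le\langle qm^2\rangle$. At a refresh, $(1-\beta_1)g_t=m_t-\beta_1m_{t-1}$. Hence
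$$\langle(\partial_if)^2\rangle\le\langle g^2\rangle=\langle qg^2\rangle/p\le C\langle m^2\rangle\le C\langle m^2\chi\rangle.$$

Next, put $G_1=G+\lambda|x_1|$, $x_0=x_1$ and $e_t=(|m_t-\lambda x_t|-G_1)_+$. Then $e_0=u_0=0$ and
$$e_{t+1}\le\beta_1^{q_{t+1}}(e_t+\lambda\eta|u_t|),$$
where $0^0=1$. Minkowski's inequality gives
$$\langle e^k\rangle^{1/k}\le(1-p+p\beta_1^k)^{1/k}\big(\langle e^k\rangle^{1/k}+\lambda\eta\langle|u|^k\rangle^{1/k}\big).$$
Thus $\langle e^k\rangle\le C(k)\langle u^2\rangle$ for $k\ge2$.

Let $R=(G_1+1)/\lambda+2\eta U$ and $\Phi_t=(|x_t|-R)_+^{k+1}$, so that $\Phi_1=0$. If $\Phi_{t+1}>\Phi_t$, then $m_tx_t<0$ and $\lambda|x_t|>G_1+1$. In that case $e_t\ge1$ and $\Phi_{t+1}\le C(k)e_t^{k+1}$. The total variation of $\Phi$ is at most twice its total increase, so
$$\langle|\Phi_{t+1}-\Phi_t|\rangle\le C(k)\langle u^2\rangle.$$
If $|x_t|\ge2(R+\eta U)$, then $|\Phi_{t+1}-\Phi_t|\ge\eta|u_t|(|x_t|/2)^k$. Hence $\langle u^2|x|^k\rangle\le C(k)\langle u^2\rangle$. The second claim follows from $M\le C(1+|x|+e)$.

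Finally, if $|m|\le1$ then $M\le C(1+e)$. If $|m|>1$ at a charging refresh, then $u^2\ge1/(2+\epsilon)$. These two bounds give the third claim. $\blacksquare$

### B. Proof of Lemma 2

(a) Let $\mathbf x^0$ be $\mathbf x$ with its coordinates in $S$ set to zero. Define
$$F(\mathbf x)=f(\mathbf x)-f(\mathbf x^0)+\frac{dG^2}\lambda,\qquad E_t=\sum_{i\in S}\big(m_{t,i}-\partial_if(\mathbf x_t)\big)^2,$$
and put $V_t=F(\mathbf x_t)+E_t/(4L)$. Assumption 2 gives $F\ge\frac\lambda4\sum_{i\in S}x_i^2$, and $|\partial_jF|\le2G$ for $j\notin S$. Also $V_1\le C$.

Move the coordinates in $S$ first and the others afterwards. We use the descent lemma, the bound $\sum_{i\in S}u_i^2\le P_t/K_*$, and $2m_i\partial_if\ge m_i^2-(m_i-\partial_if)^2$. They give
$$F(\mathbf x_{t+1})\le F(\mathbf x_t)-\Big(\frac\eta2-\frac{\eta\theta}8\Big)P_t+\frac\theta{8L}E_t+Cw_t.$$
Averaging over the coins and the noise, and then applying Young's inequality, we get
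$$\begin{aligned}\mathbb E_tE_{t+1}&\le(1-\theta)\big(\sqrt{E_t}+L\eta\|\mathbf u_t\|\big)^2+\frac{\sigma^2}b\\&\le\Big(1-\frac\theta2\Big)E_t+\frac{2L^2\eta^2}\theta\|\mathbf u_t\|^2+\frac{\sigma^2}b.\end{aligned}$$
Here $\|\mathbf u_t\|^2\le P_t/K_*+Uw_t$. Divide by $4L$ and add the bound on $F$.

(b) Let $K\ge K_*$. Let $t_1$ be the first $t\ge t_0$ at which $\min_{i\in S}s_{t,i}<K$ or $\sum_{t_0\le j\le t}w_j>1$. Stopped at $t_1$, the process
$$V_t+\frac\eta4\sum_{t_0\le j<t}P_j+C_0\Big(1-\sum_{t_0\le j<t}w_j\Big)$$
is a nonnegative supermartingale. Its initial value is at most a constant $X(R)$ independent of $K$. With probability at least $1/2$, it never exceeds $2X(R)$.

On that event, for $t\le t_1$ and $i\in S$, the bound on $V_t$ gives $M_{t,i}\le R'$, with $R'$ independent of $K$. By (3), $s_{j-1,i}-s_{j,i}\le P_j$. Also $P_t\le dUR'$. Therefore
$$s_{t,i}\ge2K-8X(R)/\eta-dUR'\ge K$$
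for large $K$. So only the condition on $w$ can trigger $t_1$, which proves the claim. $\blacksquare$

### C. Proof of Lemma 3

Put $A_0=2(G+\lambda\eta U)$. For $m>0$, a *bounce of size* $A\ge A_0$ skips until the first later time at which $\beta_1m+(1-\beta_1)\lambda x\le-A$, and refreshes at that time. The position is known before the coin is drawn. The case $m<0$ is symmetric.

Primes denote values at the end of the bounce. The definition and (3) give the following facts.

- A bounce takes at most $C(M+A)/|u|$ steps, during which $M_t\le C(M+A)$.
- It ends with $m'x'>0$, $|x'|\ge A/\lambda$ and $|m'|\ge A/2$. Moreover, $\max(\sqrt{\beta_2}\,s,\,A/(2U))\le s'\le s+|m'|$.
- If it starts with $mx>0$, the threshold is overshot by at most $\lambda\eta U$. Then $|m'|\le2A$ and $|x'|\le C(|m|+A)$, and the bounce takes at least $A/(\lambda\eta|u|)$ steps.

A *triple of size* $A$ consists of three bounces of sizes $A,A_0,A_0$. It takes at most
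$$C(M+A)\big(1/|u|+s+M+A\big) \tag{12}$$
steps, during which $M_t\le C(M+A)$ and $s_t\ge\beta_2^{3/2}s$. Its final denominator lies between $\beta_2A/(2U)$ and $s+C(M+A)$. Its final state has $mx>0$, $A_0/2\le|m|\le2A_0$ and $|x|\le C$.

To *hold* after a triple means to repeat bounces of size $A_0$. This keeps $M_t\le C$. Let $\bar s$ be the denominator when holding starts. Each bounce lowers $s^2$ by at most $4A_0^2$, and takes at least $\bar s/(4\lambda\eta)$ steps while $s\ge\bar s/2$. Thus $s\ge\bar s/2$ for at least $c_1\bar s^3$ steps, for some constant $c_1>0$.

We now give the prescription, which is cut off after $n$ steps. If $m=0$, always skip. Otherwise perform a triple of size $A_0$. Suppose that it ends with $n'$ steps left and denominator $s'$.

If $n'\le\max(c_1s'^3,n_0)$, where $n_0$ is a large constant, hold. The denominator stays above $s'\min(1/2,\beta_2^{n_0/2})$.

Otherwise perform a triple of size $A=(2U/\beta_2)(n'/c_1)^{1/3}$ and then hold. For large $n_0$ we have $A\ge A_0$, and by (12) this triple takes at most $Cn'^{2/3}\le n'$ steps. It ends with denominator at least $(n'/c_1)^{1/3}$. At the deadline, therefore, $M\le C$ and $s\ge\frac12(n'/c_1)^{1/3}\ge s'/2$.

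This proves (a). For (b), the first triple takes at most $CH_t$ steps, and $s'^3\le CH_t$. For large $C_1$, we thus have $n'\ge n/2$ and the second case occurs. The first bounce of the second triple ends with $M\ge A/2\ge cn^{1/3}$. $\blacksquare$

### D. Proof of Lemma 4

Let $t_1$ be the first refresh, and let $t_{j+1}$ be the first $t>t_j$ with $m_tm_{t_j}<0$. Call $[t_j,t_{j+1})$ a *run*. Put $\nu_j=\lambda(|x_{t_j}|-r)_+$, so that $\nu_1=0$.

By symmetry, consider a run with $m\le0$. It starts with $g<0$, so $x_{t_j}<\delta$ by (10). The position is nondecreasing, so $g\ge-(a+\nu_j)$ throughout the run. Hence $|m|\le a+\nu_j$ throughout it.

Let $t^*$ be the first time of the run with $x_{t^*+1}>\delta$. Afterwards $g>0$, so each further refresh in the run multiplies $|m|$ by at most $\beta_1$. The position therefore never exceeds $\delta+\gamma(a+\nu_j)Y_j$, where
$$Y_j=\sum_{t\ge t^*}\beta_1^{\,q_{t^*+1}+\dots+q_t},$$
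and $Y_j=0$ if $t^*$ does not exist. Also $x_{t_{j+1}}>-\delta$. Consequently,
$$\nu_{j+1}\le\nu_j^+:=\gamma\lambda Y_j\nu_j+\lambda(\delta+\gamma aY_j-r)_+,$$
and the run covers a distance of at most $2r+(\nu_j+\nu_j^+)/\lambda$.

Given the history at $t_j$, the variable $Y_j$ is stochastically dominated by $Y=\sum_{i\ge0}\beta_1^i\tau_i$, where the $\tau_i\ge1$ are independent geometric variables of mean $1/p$. Since $\mathbb E\tau_i^3\le6/p^3$, we have $(\mathbb EY^3)^{1/3}\le2/\theta$. By convexity, $Y$ has a finite exponential moment.

Use the norm $\|\nu\|_*=(T^{-1}\mathbb E\sum_{j:t_j\le T}\nu_j^3)^{1/3}$, which is finite because steps are bounded. Minkowski's inequality and (8) give
$$\|\nu\|_*\le\|\nu^+\|_*\le\tfrac12\|\nu\|_*+Ce^{-c/\delta}.$$
Summing over runs and applying Hölder's inequality, we obtain
$$\eta\langle|u|(|m|-a)_+^2\rangle\le2r\|\nu^+\|_*^2+\frac2\lambda\|\nu^+\|_*^3\le Ce^{-c/\delta}. \tag{13}$$

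The quantity $(v-8a^2)_+$ starts at zero. It rises only at charging refreshes with $v_t>8a^2$, by at most $(1-\beta_2)m_t^2$. At the other refreshes with $v_t>8a^2$, it falls by exactly that amount. Hence
$$\langle qm^21\{v>8a^2\}\rangle\le2\langle\chi m^21\{v>8a^2\}\rangle.$$
On the event on the right, (3) gives $|m|>2a$ and $|u|\ge c\delta$. Thus $m^2\le C|u|(|m|-a)_+^2/\delta$ there, and (13) completes the proof. $\blacksquare$

### E. Proof of Lemma 5

*Step 1: the linear system expands.* First take $g=\Lambda x$ and $s=\sqrt\epsilon$. Put $y=x/\gamma$, $\Omega=4000/\beta_1$ and $\omega=\Omega p$. If the next refresh comes after $\tau$ steps, then
$$y'=y-\tau m,\qquad m'=\beta_1m+\omega y'.$$
We claim that, from any $z\ne0$, the expected increase of $\log|z|$ over $J$ refreshes is at least $cJ-C$.

Suppose that $p\le1/10$. Put $\zeta=\beta_1m+\omega y$ and use the norm $\mathcal N=\max(|\zeta|,\Omega|m|)$. Then
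$$m'=\zeta-\Omega m\,p\tau,\qquad \zeta'=(1+\beta_1)m'-\beta_1m.$$
Solving for $m$ and $\zeta$ gives $\mathcal N\le(2\Omega/\beta_1)(1+p\tau)\mathcal N'$.

The event $|m'|<\mathcal N/160$ has probability at most $1/5$. Indeed, if $\Omega|m|\ge\mathcal N/8$, it confines $p\tau$ to an interval of length at most $1/10$, which has probability at most $1/10+p$. Otherwise $|\zeta|=\mathcal N$, and the event forces $p\tau\ge7$, which has probability at most $1/7$.

Off this event, $\mathcal N'\ge\Omega\mathcal N/160$. Since $\mathbb E\log(1+p\tau)\le\log2$,
$$\mathbb E\log\frac{\mathcal N'}{\mathcal N}\ge\frac45\log\frac\Omega{160}-\frac15\log\frac{2\Omega}{\beta_1}-\log2=\frac15\log\frac{\beta_1\Omega^3}{64\cdot160^4}>0.$$

Suppose instead that $p>1/10$, so that $\omega\ge6$. If $|y'|\ge|m|/2$, then $|m'|\ge4|y'|\ge2|m|$, and the same condition holds at all later refreshes. At any refresh, the condition fails for at most one value of $\tau$, hence with probability at most $p$. It is therefore reached in at most $1/(p(1-p))$ expected steps. Each step changes $\log|z|$ by at most $C$, so the claim holds in this case too.

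The time of the $J$-th refresh differs from $n=\lceil J/p\rceil$ by at most $C\sqrt J$ in expectation. For a large fixed $J$, the increase of $\log|z|$ over $n$ steps thus has mean at least one, and it is bounded. Using $e^{-X}\le1-X+X^2$ for $|X|\le1$, we find $\alpha,c_3>0$ such that the linear system satisfies
$$\mathbb E_t|z_{t+n}|^{-\alpha}\le(1-2c_3)|z_t|^{-\alpha}.$$

*Step 2: comparison.* Let the actual coordinate be calm, with $B\rho\le|z_t|\le\kappa_0\delta$. For small $\kappa_0$, (3) and (11) give $|x|\le\delta$ and $v=O(\delta^2)$ during the next $n$ steps. By (10), the actual and linear trajectories with the same coins then differ by $O((\delta^2+1/B)|z_t|)$. The linear endpoint has norm at least $c|z_t|$. For large $B$ and small $\delta$, therefore,
$$\mathbb E_t|z_{t+n}|^{-\alpha}\le(1-c_3)|z_t|^{-\alpha}. \tag{14}$$

*Step 3: occupation times.* Put
$$W_t=\log\Big(1+\Big(\frac{\kappa\delta}{\max(|z_t|,B\rho)}\Big)^\alpha\Big).$$
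The drift $\mathbb E_tW_{t+n}-W_t$ has the following bounds.

- It is always at most $C$, by (11).
- It is at most zero if $|z_t|<B\rho$, where $W$ is maximal.
- It is at most $C\kappa^\alpha$ if $|z_t|>\kappa_0\delta$, by (11).
- It is at most zero in the remaining calm states, and at most $-c_3/2$ if also $|z_t|\le\kappa\delta$. This follows from (14) and Jensen's inequality.

Finally, $W\ge0$, and $W_1,\dots,W_n\le C$ because $x_1=\delta$. Summing the expected drift over $t\le T$ proves the lemma. $\blacksquare$

### F. Proof of Lemma 6

Let $c'$ be a small constant. If $|m_{k+1}|<c'\kappa\delta_{k+1}$, the next position satisfies $|x_{k+1}|\ge\kappa\delta_{k+1}/2$. By (10), the partial derivative there has size at least $\Lambda\kappa\delta_{k+1}/4$. Thus, after at most one refresh, $|m_{k+1}|\ge c'\kappa\delta_{k+1}$. If coordinate $k+1$ is no longer calm, we are done.

Otherwise, skip coordinate $k+1$ and refresh coordinate $k$ for $n$ steps. The ratio $x_{k+1}/\delta_{k+1}$ moves with a constant step, whose length lies between $c\kappa$ and $1/\omega_0$. For a suitable $n=n(\kappa)$, the argument of the cosine in $\psi$ comes within $1/2$ of both $0$ and $\pi$ modulo $2\pi$ during steps $2,\dots,n$. Hence $\psi$ varies by more than one over these steps.

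Let $\mu$ be the largest value of $|m_k|$ at the $n$ refreshes. We may assume that $\mu\le\rho_k$. At steps $2,\dots,n$, the momentum update gives $|\partial_kf|\le2\mu/(1-\beta_1)=o(\delta_k)$. By (10), we have $|x_k|<\delta_k$ and
$$\big|\Lambda x_k+\rho_k\cos(x_k)\,\psi(x_{k+1}/\delta_{k+1})\big|\le C\mu.$$
Over these steps $x_k$ varies by at most $n\gamma\mu$, and $\cos(x_k)=1-o(1)$. Comparing the two steps at which $\psi$ is extreme gives $\rho_k/2\le Cn\mu$. $\blacksquare$
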